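# Parameterized Nash Equilibria in Symmetric Games with Prefix-Independent Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of identical players, each moving in his own copy of an arena and observing only his neighbours. Parameterized synthesis asks for one strategy that forms a Nash equilibrium whatever the number of players. For pure strategies and LTL objectives, it is undecidable whether such a strategy exists. We show that with randomization and unbounded memory, synthesis *always succeeds* under three assumptions: observation is mutual, the objective is ω-regular and prefix-independent, and the arena has a hub (a state that is reachable from everywhere and has a transition to every state). For every $k\ge2$ and $\varepsilon>0$, we compute a single strategy that is an exact Nash equilibrium on every finite connected Cayley network with a given pairing of $k$ ports. On each network, every player wins with probability at least $1-\varepsilon$ times the largest fraction of winners in any play. The loss $\varepsilon$ cannot be avoided.

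## 1 Introduction

**Games on networks.** Non-zero-sum games on graphs model systems whose components pursue their own goals. Often the components are copies of one device, and each of them sees only a small part of the system. Bouyer, Markey and Vester [1] introduced *symmetric game networks* for this situation. One of their aims was *parameterized synthesis*: produce one program that can be installed on any number of devices, and that no device has a reason to alter. They proved that, for pure strategies and LTL objectives, the existence of such a program is undecidable.

**One strategy for all networks.** Consider devices on a ring, each of which wants to settle on one of four channels, cyclically just below the channel of its right neighbour. On a ring of twenty devices, all can be satisfied. On a ring of five, one must lose.

A good protocol therefore has to find out which network it runs on, choose the losers, and then fall silent. Each step is open to manipulation. A device may lie about the rest of the network, bias the choice of the losers, or restart the protocol when it dislikes the result. Punishing it is also difficult. Its neighbours need not see each other, and they have neither names nor a bound on the size of the network.

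**Our contributions.** We show that these obstacles can be overcome for all prefix-independent ω-regular objectives, on all arenas with a hub, when observation is mutual (Theorem 2). The objectives include $\mathsf{FG}\,\varphi$ and $\mathsf{GF}\,\varphi$ for every LTL formula $\varphi$. The arenas include the usual setting of reactive synthesis, in which each player sets his own variables freely.

The strategy we compute is randomized and uses unbounded memory. It is given no information about the network beyond its ports, and it communicates only through moves in the arena. It is an *exact* equilibrium on every Cayley network with these ports, such as all rings or all two-dimensional tori. Its payoff is within a factor $1-\varepsilon$ of what a central controller could obtain if it knew the network and ignored incentives.

The proof has three main parts.

- Either every network has a play that all players win, or a player can be defeated by his neighbours with an arbitrarily small rate of randomness. In the second case, the network can supply this randomness in secret.
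- The players can discover the network by a protocol whose outcome no player can bias without being noticed.
- Once a deviation is noticed, the deviator must either take part in a test that makes him lose, or be identified with certainty.

We also show that the guarantee fails for $\varepsilon=0$, for pure strategies, and if either prefix-independence or the hub is dropped (Proposition 1).

**Related work.** Parameterized and symmetric synthesis have been studied for cooperating processes [2, 3, 4]. Equilibria under local observation were studied on a *known* graph by Renault and Tomala [5], and by Bouyer and Thomasset [6]. The use of 2-connectedness to locate a deviator comes from [5]. Nava and Piccione [7] obtain efficient equilibria on uncertain networks for a class of two-action repeated games. Afek, Rafaeli and Sulamy [8] show that several message-passing tasks have no equilibrium when the network size is unknown, because an agent can pose as several agents. In our model all neighbours see the same moves, which we use to exclude this attack.

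The closest existence theorem is due to Ashkenazi-Golan, Flesch, Predtetchinski and Solan [9]. They prove that a repeated game with perfect observation and bounded tail payoffs has approximate equilibria. Recent preprints treat approximate equilibria in further classes of games [10, 11]. These results concern one game at a time. Ours gives exact, nearly optimal equilibria for infinitely many locally observed games at once.

We borrow several tools. Lemma 3 is an effective form of Martin's auxiliary function [12], built on the fixed points of [13]. Lemma 4 follows the argument of [9]. Lemma 5 uses discounting [14], and is a team counterpart of the fact that qualitative winning does not depend on exact probabilities [15]; see [16] for teams with reachability and safety objectives. Coverings and random identifiers are classical in anonymous networks [17, 18], as are jointly controlled lotteries [19] and secret correlation [20] in repeated games.

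## 2 Symmetric game networks

### 2.1 Definitions

**Definition.** An *arena with a hub* is a finite directed graph on a set $Q$ of states, with a state $o$ that is reachable from every state and has an edge to every state, including itself.

One may think of $o$ as a device being switched off. We assume $|Q|\ge2$, the other case being trivial. We fix $B\ge2$ such that every state can reach $o$ in fewer than $B$ steps.

Fix $k\ge2$ *ports* $1,\dots,k$, and a *pairing* of the ports, that is, an involution $a\mapsto\bar a$.

**Definition.** A *network* is a finite group $N$ together with pairwise distinct generators $g_1,\dots,g_k$, all different from the identity $e$, such that $g_{\bar a}=g_a^{-1}$.

The elements of $N$ are the players, and $n=|N|$. The *neighbour of $x$ through port $a$* is $xa:=xg_a$. We extend this notation to words over the ports. Observation is mutual, since $xa\bar a=x$. For example, the rings are the groups $\mathbb Z_n$, $n\ge3$, with generators $+1$ and $-1$. We keep one representative of each isomorphism class, so that the networks of a given size form a finite computable list.

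A *covering* is a map $\phi$ between networks with $\phi(xa)=\phi(x)a$ for all $x$ and $a$. A covering is onto, and all its fibres have the same size.

*A network stays connected when any one player is removed.* This holds for a leaf of a spanning tree, hence for every player by symmetry.

All players start in $o$. At each step they simultaneously follow one edge of the arena. Player $x$ observes the states of $x,x1,\dots,xk$. The sequence of these observations is his *local play*, an element of $(Q^{k+1})^\omega$. He wins if it belongs to the *objective* $\Omega$. The objective is *prefix-independent* if adding or removing a finite prefix does not affect membership.

A *strategy* maps each finite sequence of observations to a probability distribution over the available moves. A profile of strategies is a *Nash equilibrium* on $N$ if no player can increase his probability of winning by changing his strategy. The deviation may depend on $N$. We write $\sigma^N$ for the profile in which all players of $N$ use $\sigma$, with independent random choices.

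**Remark.** These are symmetric game networks in the sense of [1], with permutations $\pi_{x,y}(z)=yx^{-1}z$ and perfect observation of the neighbours. Unlike [1], we allow randomized strategies.

Let $\mathrm{opt}(N)$ be the largest fraction of players who win in a single play on $N$. No profile gives a larger average probability of winning. When $\Omega$ is ω-regular, we can compute an ultimately periodic play $\rho^N$ attaining $\mathrm{opt}(N)$, by one emptiness test for each set of winners. We write $\rho^N_r(t)$ for the state of player $r$ at time $t$ in this play.

**Problem (Parameterized synthesis).** Given an arena, paired ports, an objective and $\varepsilon$, find a strategy $\sigma$ such that, on every network $N$:

1. $\sigma^N$ is a Nash equilibrium;
2. under $\sigma^N$, each player wins with probability at least $(1-\varepsilon)\,\mathrm{opt}(N)$.

## 3 Our results

**Limits of parameterized synthesis.** We first record what cannot be achieved, even without incentives.

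**Proposition 1.** *Requirement 2 can be impossible to meet on rings in each of the following cases:*

- *(a) the arena has a hub and the objective is a prefix-independent LTL property, but $\varepsilon=0$ or strategies must be pure;*
- *(b) the arena has a hub, but the objective is an arbitrary LTL property;*
- *(c) the objective is a prefix-independent LTL property, but the arena is arbitrary.*

*Proof.* (a) Take the complete arena on $\mathbb Z_4$. A player wins if, from some time on, his state is constant and his right neighbour's state exceeds it by one. Then $\mathrm{opt}(\mathbb Z_5)=4/5$ and $\mathrm{opt}(\mathbb Z_{20})=1$. Under a pure strategy, all players are always in the same state, so all lose.

Suppose that $\sigma$ achieves $4/5$ on $\mathbb Z_5$. Almost surely four players win, and then all five states are eventually constant. There are countably many such plays, so one of them has probability $p>0$. Its lift along the covering $\mathbb Z_{20}\to\mathbb Z_5$ has probability $p^4$ and contains losers. Hence $\sigma$ is not optimal on $\mathbb Z_{20}$.

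(b) Take the complete arena on two states. A player wins if he differs from his right neighbour after the first step. Even rings have optimum $1$, but every $\sigma$ wins with probability at most $1/2$.

(c) Let the initial state lead to two absorbing states, and let a player win if he eventually always differs from his right neighbour. The bounds of (b) apply. ∎

**Existence of parameterized equilibria.** Our main result is the following.

**Theorem 2.** *Given an arena with a hub, $k\ge2$ paired ports, a prefix-independent ω-regular objective and a rational $\varepsilon>0$, one can compute a program for a randomized strategy $\sigma$ such that, on every network $N$, the profile $\sigma^N$ is a Nash equilibrium in which each player wins with probability at least $(1-\varepsilon)\,\mathrm{opt}(N)$.*

The rest of the paper proves this theorem. We first study how a known deviator can be punished, and then construct $\sigma$.

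**One player against his neighbours.** Fix a deterministic parity automaton for $\Omega$ whose states are all reachable. By prefix-independence, it accepts $\Omega$ from every state.

In the *local game*, a *deviator* moves token $0$ in the arena, and a *team* moves tokens $1,\dots,k$. A *position* consists of the states of the tokens and of the automaton. Let $S$ be the set of positions, and let $s[b,m]$ be the successor of $s$ under the deviator's move $b$ and the team's move $m$. Positions have priorities $\mathrm{pr}(s)\in\{0,\dots,D\}$. An infinite path is *winning* (for the deviator) if the largest priority seen infinitely often is even, and *losing* otherwise.

For rational $0<\eta\le1$, let $X^\eta_s$ be the set of product distributions over the team's moves at $s$ in which each token has a move of probability at least $1-\eta$. Thus $X^1_s$ contains all product distributions. For $\xi\in[0,1]^S$, put
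$$\mathrm{Pre}(\xi)(s)=\min_{\mu\in X^\eta_s}\ \max_b\ \sum_m\mu(m)\,\xi(s[b,m]).$$

Let $F_{-1}(\xi_0,\dots,\xi_D)(s)=\mathrm{Pre}(\xi_{\mathrm{pr}(s)})(s)$. For $0\le p\le D$, let $F_p(\xi_{p+1},\dots,\xi_D)$ be the greatest fixed point of
$$\xi\mapsto F_{p-1}(\xi,\xi_{p+1},\dots,\xi_D)$$
if $p$ is even, and its least fixed point if $p$ is odd. Finally, set $\mathrm{val}_\eta=F_D\in[0,1]^S$.

All these maps are monotone, non-expansive in the supremum norm, and first-order definable over the reals. By Tarski's theorem, they can be evaluated exactly at algebraic arguments.

**Lemma 3.** *For rational $\delta>0$, one can compute a* score *$f$, mapping non-empty finite paths to algebraic numbers in $[0,1]$, such that:*

- *(i) $f(s)\ge\mathrm{val}_\eta(s)-\delta$ for every position $s$;*
- *(ii) $f(h)\le\mathrm{Pre}(f(h\,\cdot))(s)$ for every path $h$ ending in $s$;*
- *(iii) every infinite path along which $f$ stays positive is winning.*

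*The dual statement holds for $1-\mathrm{val}_\eta$, the operator $\xi\mapsto1-\mathrm{Pre}(1-\xi)$, and losing paths.*

*Proof.* We prove a relative statement by induction on $p$. Fix algebraic parameters $\xi_{p+1},\dots,\xi_D$, and consider only paths whose non-final positions have priority at most $p$. In (i), replace $\mathrm{val}_\eta$ by $F_p$ at these parameters. When $h$ ends in a position $s$ of priority $r>p$, replace (ii) by $f(h)\le\mathrm{Pre}(\xi_r)(s)$. The lemma is the case $p=D$. For $p=-1$, take $f=F_{-1}$.

For $p\ge0$, let $\Psi(\xi)=F_{p-1}(\xi,\xi_{p+1},\dots,\xi_D)$. We choose vectors $\zeta_1,\zeta_2,\dots$ with
$$\zeta_i\le\Psi(\zeta_{i+1}),\qquad \Psi(\zeta_1)\ge F_p-\delta/2 .$$
If $p$ is even, take $\zeta_i=F_p$. If $p$ is odd, the iterates $\Psi^t(0)$ converge to $F_p$, and we take $\zeta_i=\Psi^{\max(t-i,0)}(0)$ for a large enough $t$.

Put $\delta_i=\delta/2^{i+1}$. Let $f_i$ be given by the induction hypothesis, with parameter $\xi_p=\zeta_i$ and error $\delta_i$. Cut a path $h$ after each non-final position of priority $p$. If its last piece $h'$ is the $i$th, set
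$$f(h)=\max\bigl(f_i(h')-\delta_i,\,0\bigr).$$

Property (i) holds because $2\delta_1=\delta/2$. If $h$ ends in a priority other than $p$, the required inequality is inherited from $f_i$. If $h$ ends in a position $s$ of priority $p$, then every successor $s'$ satisfies
$$f(hs')\ge\Psi(\zeta_{i+1})(s')-2\delta_{i+1}\ge\zeta_i(s')-\delta_i .$$
Together with $f_i(h')\le\mathrm{Pre}(\zeta_i)(s)$, this gives (ii).

For (iii), take an infinite path along which $f$ is positive. If it has finitely many pieces, the last one is winning by induction. If it has infinitely many, then $p$ is even, because for odd $p$ the score vanishes at the end of piece $t$. The path is again winning.

The same proof, with the parities exchanged, gives the dual statement. ∎

If moves are chosen so that the score is a submartingale, then it stays positive forever with probability at least its initial value. By (ii), the deviator can ensure this against any given team strategy. The team can ensure it for the dual score against all deviators. Hence $\mathrm{val}_\eta$ is the infimum, over team strategies with moves in $X^\eta$, of the deviator's best probability of winning.

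We will also *restart* a score from the current position whenever it reaches $0$. If all initial values are positive and the score is a submartingale between restarts, then almost surely there is a last restart, and (iii) applies.

**Lemma 4.** *The function $\mathrm{val}_1$ is constant. If it is positive, then $\mathrm{opt}(N)=1$ for every network $N$.*

*Proof.* By prefix-independence, the value does not depend on the state of the automaton. Let $v$ be the value when all tokens are in $o$. From any position, either side can bring its own tokens to $o$ in $B$ steps. It can then play as if the other side were in $o$ as well, since every move is available from $o$. Thus $\mathrm{val}_1\equiv v$.

Suppose $v>0$, and take $\delta=v/2$. On a network $N$, attach to each player the restarted score of his local play. At each step, consider the one-shot game among all players in which each receives his score after the move, before any restart. Let them play a mixed equilibrium of this game, which exists by Nash's theorem.

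The neighbours of a player randomize independently, so by (ii) his expected next score is at least his current score. Hence almost surely all players win. In particular, some play is won by all. ∎

**Lemma 5.** *Suppose $\mathrm{val}_1\equiv0$. For every rational $0<\eta<1$, one can compute a team strategy with moves in $X^\eta$ under which, after every finite path, the deviator loses almost surely.*

*Proof.* It suffices to show that $\mathrm{val}_\eta\equiv0$. The team then makes the restarted dual score, with $\delta=1/2$, a submartingale.

We first express the value as a limit of discounted values. Let $\chi_r$ be $1$ for even $r$ and $0$ for odd $r$. For $\lambda_0,\dots,\lambda_D\in(0,1)$, let $A_r\xi=\lambda_r\chi_r+(1-\lambda_r)\xi$. Let $\xi^{(p)}$ be the fixed point of the contraction
$$\xi\mapsto F_{p-1}(A_p\xi,\dots,A_D\xi),$$
and let $\xi^{(D+1)}=\mathrm{val}_\eta$. We claim that $\xi^{(p)}\to\xi^{(p+1)}$ as $\lambda_p\to0$.

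Let $p$ be even, the odd case being dual. Put $\Theta(\xi)=F_{p-1}(\xi,A_{p+1}\xi,\dots,A_D\xi)$. Since $A_p\xi\ge\xi$, the vector $\xi^{(p)}$ dominates every fixed point of $\Theta$. Its limit points are fixed points of $\Theta$. So it converges to the greatest one. That fixed point is $\xi^{(p+1)}$, by the identity $\nu\xi.\Phi(\xi,\xi)=\nu\xi.\nu\zeta.\Phi(\zeta,\xi)$ for greatest fixed points of monotone maps. This proves the claim, so $\mathrm{val}_\eta$ is an iterated limit of $\xi^{(0)}$.

The vector $\xi^{(0)}=\xi^{(0)}_\eta$ is the value of the game that stops at a position of priority $r$ with probability $\lambda_r$ and then pays $\chi_r$. Take an optimal stationary team strategy for $\eta=1$. Replace each token's distribution $\mu$ by the mixture that plays a most likely move of $\mu$ with probability $1-\eta$, and samples $\mu$ otherwise. The new strategy has moves in $X^\eta$. Each probability of a team move changes, up or down, by a factor of at most $K=\max(1/\eta,|Q|)^k$.

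The deviator has a pure stationary best reply to the new strategy. Compare the two Markov chains obtained by playing this reply against the new and the old strategy. By the spanning-forest formula [21, Ch. 6, §3], an absorption probability is a quotient of two polynomials in the transition probabilities, both homogeneous of degree $|S|$ with non-negative coefficients. Therefore
$$\xi^{(0)}_\eta\le K^{2|S|}\,\xi^{(0)}_1 .$$
Taking the iterated limit gives $\mathrm{val}_\eta\le K^{2|S|}\mathrm{val}_1=0$. ∎

The next lemma, a standard argument on bottom components, gives a second way to make a player lose.

**Lemma 6.** *One can compute closed walks $\gamma_0,\dots,\gamma_k$ at $o$, of the same positive length, with the following property. All local plays in which the tokens simultaneously follow $\gamma=(\gamma_0,\dots,\gamma_k)$ infinitely often agree with $\gamma^\omega$ on membership in $\Omega$. If $\gamma^\omega\in\Omega$, then $\mathrm{opt}(N)=1$ for every $N$.*

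*Proof.* Consider in turn the positions whose tokens are all in $o$. For each one, extend $\gamma$ so that, started there, it enters a bottom strongly connected component of the graph of positions, visits all of it, and brings the tokens back to $o$. Later extensions preserve this property.

If a path contains $\gamma$ infinitely often, the positions it visits infinitely often form a bottom component. The same component is obtained by repeating $\gamma$ from one of its positions with all tokens in $o$. So the path is winning exactly when $\gamma^\omega\in\Omega$.

In that case, serve the players of a network cyclically: on the turn of $x$, he follows $\gamma_0$, each $xa$ follows $\gamma_a$, and the others wait. All players win. ∎

We call the instance *competitive* if $\mathrm{val}_1\equiv0$ and $\gamma^\omega\notin\Omega$. This is decidable. If the instance is not competitive, then $\mathrm{opt}(N)=1$ for all $N$.

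**Punishing in a network.** The team of Lemma 5 sees all its tokens, whereas the neighbours of a player need not see each other. We compensate with randomness that they share and the deviator does not see.

Two adjacent vertices are *twins* if they have the same closed neighbourhood. The following lemma is a form of the moplex theorem of Berry and Bordat [22].

**Lemma 7.** *Every finite connected graph has a vertex $d$ and a connected set $C$, disjoint from the closed neighbourhood of $d$, such that every neighbour of $d$ is a twin of $d$ or has a neighbour in $C$. The set $C$ is empty only if the graph is complete.*

*Proof.* Complete graphs are trivial. Otherwise, choose a vertex $d$ and a component $C$ of the complement of its closed neighbourhood, with $|C|$ as large as possible. Let $Z$ be the set of vertices outside $C$ that have a neighbour in $C$. Let $H$ be the component of $d$ after removing $C\cup Z$.

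For $x\in H$, the set $C$ avoids the closed neighbourhood of $x$. By maximality, $x$ is adjacent to all of $Z$. So the neighbours of $x$ outside $H$ are exactly the vertices of $Z$.

If $H$ is complete, then $(d,C)$ works. Otherwise, induction gives a pair $(d',C')$ for $H$, with $C'$ non-empty. Twins in $H$ are twins in the whole graph, and every vertex of $Z$ is adjacent to $C'$. So $(d',C')$ works. ∎

In a network, by symmetry, every player has such a set $C$.

Players transmit bits in *slots* of $B$ steps, starting and ending in $o$. To send $0$, a player waits in $o$. To send $1$, he moves to a fixed other state, returns along a fixed path, and waits. Observers read the bit from the first step of the slot. Thus bits sent in the same slot are chosen simultaneously, and all neighbours of a player read the same bit.

**Lemma 8.** *Suppose $\mathrm{val}_1\equiv0$. There is a computable procedure with the following property. If all players other than $d$ start it at the same time in $o$, each knowing $N$ and his position relative to $d$, then $d$ loses almost surely, whatever he does.*

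*Proof.* Let $H_2$ be the binary entropy function. Choose a rational $0<\theta<1/4$ with
$$H_2(2\theta)+2k\theta\log_2|Q|<\frac1{2B},$$
and take the team strategy of Lemma 5 for $\eta=\theta/k$.

The players make the same canonical choice of a set $C$ as in Lemma 7, and of a rooted spanning tree of $C$. The root sends a fresh random bit in each slot, and the bits are relayed down the tree. Every neighbour of $d$ that is not a twin of $d$ receives this stream with a delay of less than $n$ slots. Player $d$ observes no member of $C$. If $C$ is empty, all neighbours are twins and no stream is needed.

The neighbours of $d$ wait for $n$ slots and then play the team strategy. Twins use private randomness. The non-twins divide time into blocks $i=0,1,\dots$, where block $i$ has $L_i=(i+1)B$ steps. For block $i$ they use the next $i$ bits of the stream, which have already arrived, as the binary digits of a seed in $[0,1)$.

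They sample by the interval method [23]. A block starts with the interval $[0,1)$. At each step, they split the current interval into half-open parts, in proportion to the probabilities of their joint moves. They play the move whose part contains the seed, and this part becomes the current interval.

Every neighbour of $d$ knows the whole path of the local game. Twins observe all tokens. A non-twin observes $d$ and the twins, and computes the moves of the other non-twins.

If the seeds were uniform real numbers, this would implement the team strategy exactly. We bound the probability that truncating a uniform seed to $i$ bits changes block $i$. Fix the past and the private randomness of $d$ and of the twins.

At each step, one joint move of the non-twins has probability at least $1-\theta$. By Chernoff's bound, the probability of more than $2\theta L_i$ other moves is at most $\exp(-\theta L_i/3)$. The number of move sequences with at most $2\theta L_i$ other moves is at most
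$$2^{H_2(2\theta)L_i}\,|Q|^{2k\theta L_i}\le2^{(i+1)/2}.$$
Each sequence corresponds to an interval of seeds. Truncation leaves this interval only if the seed is within $2^{-i}$ of its left end. So block $i$ changes with probability at most
$$\alpha_i=\exp(-\theta L_i/3)+2^{(1-i)/2}.$$

The team strategy succeeds almost surely after every finite path. Comparing with exact sampling from block $I$ on, we see that $d$ wins with probability at most $\sum_{i\ge I}\alpha_i$. This tends to $0$ as $I\to\infty$. ∎

**The strategy.** Time is divided into *epochs* $j=1,2,\dots$. The length of epoch $j$, and the schedule of the messages within it, depend only on $j$ and on the input of Theorem 2. In each epoch a player is in one of four modes: *searching*, *settled*, *alarmed* or *punishing*. In epoch 1, all players are searching.

*Settled players.* A player settled on a pair $(M,r)$, where $M$ is a network and $r\in M$, is in state $\rho^M_r(t)$ at each time $t$. He can join this path from $o$ in one step. In epoch $j$, only networks with $|M|<j$ will occur.

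*Headers.* A searching or alarmed player uses the first slot of the epoch to return to $o$ along a fixed path. He then sends a *header* that identifies his mode. The two headers of epoch $j$ are distinct bit strings of equal length. They are chosen so that their encodings differ from the moves of every possible settled player at those times. This is possible because there are finitely many pairs $(M,r)$ with $|M|<j$. After his last message, the player waits in $o$ until the epoch ends.

*Searching players.* Choose $\ell_j$ with $(k+1)^{2j}2^{-\ell_j}\le\varepsilon2^{-j}$. A searching player $x$ sends the following, in this order.

1. A *complaint bit* for each port $a$. It is $1$ exactly when, in epoch $j-1$, $x$ was settled on some $(M,r)$ and $xa$ was not settled on $(M,ra)$.
2. A string $\beta_x$ of $\ell_j$ fresh random bits.
3. His *identifier* $(\beta_x\oplus\beta_{xa})_a$. Component $a$ is blank if $xa$ is not searching.
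4. A table $T_x$ indexed by the words of length at most $j$, in order of increasing length. The entry for the empty word is his identifier. The entry $T_x(aw)$ is what $xa$ sent for $w$, or blank if $xa$ is not searching.

Player $x$ *recognizes* a network $M$ if $|M|\le j$, the table contains no blanks, and for all words $u,w$ of length at most $j$,
$$T_x(u)=T_x(w)\iff eu=ew\ \text{ in } M .$$
At most one $M$ qualifies. If there is one, he takes $w$ with $T_x(w)$ lexicographically least, and is settled on $(M,(ew)^{-1})$ in the next epoch. Otherwise he keeps searching.

A player settled in epoch $j-1$ searches in epoch $j$ if one of his complaint bits is $1$, and stays settled otherwise. He can compute these bits, because he has read his neighbours' headers and tables.

If the instance is not competitive, this is the whole strategy. In the competitive case we add the following.

*Checks.* In every epoch, each searching or settled player checks each of his neighbours. Player $xa$ checks two things about $x$.

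- **Form.** The moves of $x$ have the form required by his mode. After a searching epoch, this mode is determined by the table he sent. After a settled epoch, $x$ must either stay on his path, or search and send some complaint bit equal to $1$.
- **Content.** The items that concern port $a$ are correct. These are the complaint bit for $a$, component $a$ of the identifier, and the entries $T_x(aw)$. Staying settled counts as sending complaint bits $0$.

Player $xa$ has first-hand knowledge of everything needed for these checks. If a check fails, he is alarmed from the next epoch on. In particular, this happens when he sees the header of an alarmed player.

*Alarmed players.* An alarmed player $x$ first performs a *test*. He sends one random bit, which designates one of two subsequent time windows. In the designated window he follows $\gamma_0$. In the other he follows $\gamma_a$ for a uniformly random port $a$.

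He then *marks* each neighbour:

- *good*, if the neighbour's moves during the header and the test are possible for an alarmed player;
- *bad*, if the neighbour is not good and $x$ was already alarmed in epoch $j-1$;
- blank otherwise.

Finally, he sends a table $U_x$ indexed by the non-empty words of length at most $2j$, in order of increasing length. The entry $U_x(a)$ is his mark for $xa$, and $U_x(aw)$ is what he read from $xa$ for $w$. Unreadable entries count as blank.

Let $M$ be a network with $|M|\le j$, and let $c\in M\setminus\{e\}$. Call a non-empty word $w$ *admissible* if $|w|\le2j$ and no proper prefix $u$ of $w$ has $eu=c$. The pair $(M,c)$ is a *certificate* for $x$ if, for every admissible $w$,
$$U_x(w)=\begin{cases}\text{bad}&\text{if }ew=c,\\ \text{good}&\text{otherwise.}\end{cases}$$
A player with a certificate is punishing from the next epoch on. He runs the procedure of Lemma 8 on $M$, with himself at $e$ and the deviator at $c$. Without a certificate he stays alarmed.

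This defines a computable strategy $\sigma$.

**Plays without alarm.** Under $\sigma^N$, no check ever fails.

**Lemma 9.** *Under $\sigma^N$, almost surely there is a covering $\phi\colon N\to M$ such that every player $x$ is eventually settled on $(M,\phi(x))$ forever. With probability at least $1-\varepsilon$, we have $M=N$.*

*Proof.* Let $x\ne y$. Since $k\ge2$, some port $a$ has $y\ne xa$. Then $\beta_x\oplus\beta_{xa}\oplus\beta_y\oplus\beta_{ya}$ is uniform whenever it is defined. So two identifiers without blanks coincide with probability at most $2^{-\ell_j}$.

Say that epoch $j$ has a *collision* if two distinct players within distance $j$ of $e$ have equal identifiers without blanks. This has probability at most $\varepsilon2^{-j}$. Hence there is no collision at all with probability at least $1-\varepsilon$, and almost surely there are only finitely many.

Suppose that $x$ recognizes $M$ in an epoch $j$ without collision, and that $x=e$ or $j\ge n$. Then $ew\mapsto xw$, for $|w|\le j$, is a well-defined injective covering from $M$ to $N$. So $M=N$, and all players are searching, with distinct identifiers. They all recognize $N$. If $y$ has the least identifier, each $z$ settles on $(N,y^{-1}z)$, and nobody ever complains.

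Now consider the epochs $j\ge n$ after the last collision. By the previous paragraph, a searching player keeps searching until all players search. His settled neighbours complain and join him. So if anybody searches, eventually all do, and then all settle for good. Thus almost surely all players end up settled without complaints, which is the first claim.

If there is no collision, the epoch in which $e$ first recognizes a network gives $M=N$. ∎

From now on the instance is competitive. One player $d$ uses an arbitrary strategy. All others use $\sigma$ and are called *honest*.

**Lemma 10.** *The probability that $d$ wins and no check by an honest player fails is at most the probability that $d$ wins under $\sigma^N$.*

*Proof.* Call a strategy *conforming* if it follows $\sigma$ except for the choice of the bits of $\beta_d$.

Consider a slot in which the searching players send bits of their strings $\beta_x$. The identifiers depend only on the sums modulo 2 of pairs of these bits. Such sums are unchanged when all bits are flipped. Their joint distribution is therefore the same whether $d$ sends $0$ or $1$, since the other bits are uniform and simultaneous.

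The modes and identifiers of an epoch determine the modes of the next one. So the sequence of modes has the same distribution under every conforming strategy. By Lemma 9 and prefix-independence, this sequence almost surely determines whether $d$ wins. All conforming strategies thus give $d$ the same payoff.

Next, suppose that $d$ has conformed before epoch $j$ and passes all checks in epoch $j$. Each of his complaint bits is verified by a neighbour, so the check on form forces the correct mode. Every item he sends, other than $\beta_d$, is likewise verified by a neighbour. So he conforms in epoch $j$ too.

Modify the strategy of $d$ so that, when it is about to stop conforming, it conforms forever instead. This does not affect the plays in which no check fails, and the bound follows. ∎

**Plays with an alarm.** Alarmed players know no bound on $n$, and $d$ may accuse an honest player. The next lemma shows that certificates are nevertheless always correct.

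**Lemma 11.** *Consider an epoch $j$ in which no honest player is punishing, and the condition*

$(\ast)$ *$j\ge n$, all honest players are alarmed, and all neighbours of $d$ mark him bad.*

*If $(\ast)$ holds, then every honest $z$ has the certificate $(N,z^{-1}d)$. Conversely, if an honest $z$ has a certificate $(M,c)$, then $(\ast)$ holds and $(M,c)=(N,z^{-1}d)$.*

*Proof.* We use three facts about the marks made by honest players.

- An honest player is marked good exactly when he is alarmed.
- An honest player is never marked bad, because the alarm header of epoch $j-1$ would have alarmed him.
- Either all alarmed neighbours of $d$ mark him good, or none does.

Honest alarmed players relay entries faithfully, which gives the first claim. For the converse, let $(M,c)$ be a certificate for $z$.

*Case 1: $d$ is good.* Then no honest player marks anybody bad. Let $w$ describe a simple path from $e$ to $c$ in $M$, and follow $w$ from $z$ in $N$. Until this walk meets $d$, the entries of $U_z$ are marks made by honest players. The last entry is bad, so the walk meets $d$ before its end. Write $w=uv$, where $u$ ends at the first visit to $d$. Both $u$ and $v$ are non-empty.

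Let $w'=u'v'$ be another such path, split in the same way. Player $d$ sends a single table to all his neighbours. Hence $U_z(u't)=U_z(ut)$ for every non-empty prefix $t$ of $v$. These entries are good for $t\ne v$ and bad for $t=v$. As $|u'v|\le2j$, the definition of a certificate shows, prefix by prefix, that $u'v$ is admissible and that $eu'v=c=euv$. Therefore $eu'=eu$.

So all simple paths from $e$ to $c$ pass through the same inner vertex. This is impossible, because $M$ stays connected when that vertex is removed.

*Case 2: $d$ is not good.* By induction on length, an admissible word $w$ leads from $z$ to $d$ if $ew=c$, and to an honest alarmed player otherwise.

Let $u,u'$ be words of length at most $j$ that describe walks in $M\setminus\{c\}$ from $e$ to the same vertex. Let $v$ describe a shortest path from that vertex to $c$. Both $uv$ and $u'v$ are admissible, so $zuv=d=zu'v$, and $zu=zu'$.

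Since $M\setminus\{c\}$ is connected, we can define $\phi\colon M\to N$ by $\phi(eu)=zu$ for such words $u$, and $\phi(c)=d$. It satisfies $\phi(ya)=\phi(y)a$ for $y\ne c$. Applying this to $y=ca$ and the port $\bar a$ gives $\phi(ca)=da$ as well. So $\phi$ is a covering. Its fibre over $d$ is $\{c\}$, so it is a bijection.

Hence $(M,c)=(N,z^{-1}d)$ and $n\le j$. The entries of $U_z$ show that all honest players are alarmed and that all neighbours of $d$ mark him bad. ∎

**Lemma 12.** *Almost surely, if a check by an honest player fails, then $d$ loses.*

*Proof.* Suppose that some honest player starts punishing. By Lemma 11, all honest players start at the same time, in $o$, with the correct network and the correct position of $d$. By Lemma 8, $d$ loses almost surely.

Suppose that nobody ever punishes. Since $N\setminus\{d\}$ is connected, all honest players are eventually alarmed forever. Player $d$ must then be good in every sufficiently late epoch, as otherwise $(\ast)$ would hold.

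Consider the test in an epoch in which all honest players are alarmed. Whatever the past, with probability $(2k)^{-k}$ every neighbour $da$ sends the bit opposite to that of $d$ and chooses the walk $\gamma_a$. Almost surely this happens infinitely often. When it does and $d$ is good, his local play follows $\gamma$ in the window he designated. Since $\gamma^\omega\notin\Omega$, he loses by Lemma 6. ∎

*Proof of Theorem 2.* Suppose first that the instance is not competitive. Then all players win in $\rho^M$, for every $M$. By Lemma 9, the local play of each player $x$ almost surely ends like that of $\phi(x)$ in some $\rho^M$. So everybody wins with probability $1$, and both requirements hold.

Suppose now that it is competitive. By Lemmas 10 and 12, no deviation is profitable, so $\sigma^N$ is a Nash equilibrium. By Lemma 9, with probability at least $1-\varepsilon$ the play eventually coincides with a translate of $\rho^N$. The expected fraction of winners is thus at least $(1-\varepsilon)\,\mathrm{opt}(N)$. The distribution of the play is invariant under left multiplication in $N$, so this expectation is each player's probability of winning. ∎

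**Remark.** The construction never decides on which networks everybody can win; the players compute $\rho^M$ only for the networks they recognize. Indeed, it is undecidable whether $\mathrm{opt}(N)=1$ for some ring. Take the complete arena on a set of Wang tiles. Let a player win if, from some time on, his tile matches his right neighbour's tile and his own next tile. Some ring has optimum $1$ exactly when the tiles admit a periodic tiling, which is undecidable [24].

**Remark.** We do not claim that $\sigma$ is efficient or subgame-perfect. We leave open whether the hub can be weakened to strong connectivity of the arena, and whether mutual observation is needed.
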